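# Covariance Estimation from Partial Samples: A Short Proof by Comparison with White Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rao, Kipnis, Javidi, Eldar and Goldsmith bounded the entrywise and spectral errors of a covariance estimator for a Gaussian vector autoregressive (VAR) process seen through multiplicative and additive noise. We give a short proof of their theorem. Independent noise is added to the trajectory until it is white. The centered error then becomes a conditional expectation of a sum of independent matrices, or of two such sums at positive lags. One Bernstein bound gives both conclusions, with explicit constants at every sample size. We also show that the entrywise constant originally stated is too small for some noise levels, and that our proof gives its best possible replacement.**

***Index Terms*—system identification, covariance estimation, missing data, Gaussian comparison, matrix concentration**

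## I. Introduction

A first order VAR process in $\mathbf R^n$ is defined by

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_w). \tag{1}$$

When coordinates of the state are lost or randomly attenuated, $A$ can still be recovered from estimates of the lagged covariances. The main theorem of Rao et al. [1, Theorem 1] bounds the error of these estimates, and their guarantees for $A$ are deduced from it. The difficulty is that the error is a quadratic form in dependent variables whose coefficients are themselves random.

### A. Contribution

We remove the temporal dependence before proving any concentration. Suppose the whole trajectory $y$ is a centered Gaussian vector with covariance $C\preceq I$. Adding an independent $\mathcal N(0,I-C)$ vector gives white noise $g$, and

$$yy^\top-C=\mathbb E[\,gg^\top-I\mid y\,].$$

The estimator is affine in $yy^\top$, so Jensen's inequality lets us replace the left side by $gg^\top-I$. What remains is Bernstein's argument for independent summands.

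The proof needs no Hanson–Wright inequality, no separate concentration bound for the sampling pattern, no covering argument, and no tail bound for the initial state. Its only non-elementary ingredient is the Golden–Thompson inequality, and the entrywise bound does not need even that.

We keep the full model of [1] and obtain its spectral bound with a smaller constant. Its entrywise bound is false as printed for some noise levels, by a factor of at most $\sqrt3$. For each pair of noise levels, we either prove the printed bound or refute it and prove the optimal correction.

### B. Related Work

The argument in [1], [2] expands the error into a Gaussian quadratic form and two terms involving the initial state. It controls the multipliers by Hoeffding's inequality and reaches the spectral norm through a net. Dalle and de Castro [4] point out that the version of this argument accompanying [3] does not account for the randomness of a Frobenius norm. Their own analysis combines a conditional Hanson–Wright inequality with separate concentration bounds for the sampling variables. It treats stationary processes under binary sampling, which may be Markov in time.

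Quadratic form inequalities also underlie [5] and [6], which estimate structured transition matrices under Bernoulli sampling. Chen, Härdle and Klochkov [7] bound projected blocks of the covariance error in spectral norm, at lags zero and one, with independently sampled coordinates and unspecified constants. These three papers allow non-Gaussian innovations, which neither [1] nor this paper does. For independent samples, Lounici [8] applied the matrix Bernstein inequality to missing data, and Park, Wang and Lim [9] gave entrywise bounds for dependent missingness.

The individual tools used here are known. Comparing Gaussian vectors by adding an independent one goes back to Anderson [10], and conditional Jensen arguments are standard in decoupling [11]. Bounds like Lemma 1 appear in [2] and [12]. The trace exponential method is due to Ahlswede and Winter [13], and we use it with dilations as in Tropp [14]. Splitting a sum into groups of independent terms is a device of Hoeffding [15]. Our contribution is the reduction (7), which we have not seen used for this problem.

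Section II fixes the model and Section III states the results. Section IV contains the whole proof of the main theorem. Section V shows that its leading constant cannot be lowered.

## II. Problem Description

The state follows (1) for $t\ge0$, with $\sigma=\|A\|_2<1$. For $t=1,\dots,T$ the data are

$$z_t=\operatorname{diag}(p_t)\,y_t,\qquad y_t=x_t+v_t,\qquad v_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_v).$$

The vectors $p_t$ are iid with values in $[0,p_u]^n$, and $x_0$, $(w_t)$, $(v_t)$, $(p_t)$ are independent. The coordinates of $p_t$ may depend on one another arbitrarily, so all four observation models of [1] are included.

The targets are the stationary covariances

$$\Sigma^0=\sum_{j\ge0}A^jQ_w(A^\top)^j,\qquad \Sigma^k=\Sigma^0(A^\top)^k.$$

We take $x_0\sim\mathcal N(\mu_0,C_0)$ with $0\preceq C_0\preceq\Sigma^0$. This covers a deterministic start at time zero or earlier, as well as a stationary start. A bounded random start reduces to a deterministic one by conditioning.

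We write $\circ$ for the entrywise product and $\|\cdot\|_{\max}$ for the largest absolute entry. A scalar subtracted from a matrix is subtracted from every entry.

## III. Algorithm and Results

### A. Estimation Algorithm

Fix a lag $0\le k<T$ and put $N=T-k$. Let $\theta(k)=\mathbb E[p_tp_{t+k}^\top]$, and assume that its smallest entry $\theta(k)_*$ is positive. The estimator of [1] is

$$\hat\Sigma^k_{ij}=\frac1{N\theta(k)_{ij}}\sum_{t=1}^N z_{t,i}\,z_{t+k,j}-(Q_v)_{ij}\mathbf 1(k=0), \tag{2}$$

and its error is $\Delta\Sigma^k=\hat\Sigma^k-\Sigma^k$.

### B. Key Results

Define the two noise levels and the overall scale by

$$a=\frac{\|Q_w\|_2}{(1-\sigma)^2},\qquad b=\|Q_v\|_2,\qquad K=a+b+\frac{2\|\mu_0\|_2^2}{1-\sigma^2}.$$

The effective sampling rate is $q=\theta(k)_*/p_u^2\in(0,1]$, and the effective sample size is $m=Nq$.

**Theorem 1.** *Let $\delta\in(0,1)$, $L=\log(4n^2/\delta)$ and*

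$$\varepsilon_d=K\left(\sqrt{\frac{6dL}{m}}+\frac{17dL}{m}\right).$$

*With probability at least $1-\delta$,*

$$\|\Delta\Sigma^k\|_{\max}\le\varepsilon_1\qquad\text{and}\qquad\|\Delta\Sigma^k\|_2\le\varepsilon_n .$$

Theorem 1 of [1] assumes an initial state of norm $\mathcal O(T^{-1/2})$. It asserts, up to terms of smaller order than $N^{-1/2}$, that with probability at least $1-\delta$,

$$\|\Delta\Sigma^k\|_{\max}\le\gamma_0,\quad \|\Delta\Sigma^k\|_2\le4\sqrt n\,\gamma_0,\quad \gamma_0=\max(a,b)\sqrt{\frac{8\log(6n^2/\delta)}{N\theta(k)_*}}. \tag{3}$$

We have restored a missing comma in the maximum. Statement (3) also presupposes a normalization of the multipliers, because rescaling $p_t$ changes $\theta(k)_*$ but not the estimator. We read it with $p_u=1$, as in the sampling models and examples of [1].

**Corollary 1.** *Let $p_u=1$ and $\|\mu_0\|_2=\mathcal O(T^{-1/2})$. With probability at least $1-\delta$, we have $\|\Delta\Sigma^k\|_{\max}\le\gamma$ and $\|\Delta\Sigma^k\|_2\le\sqrt n\,\gamma$, where*

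$$\gamma=(a+b)\sqrt{\frac{6\log(4n^2/\delta)}{N\theta(k)_*}}+\mathcal O(N^{-1}).$$

This follows by taking $\gamma=\varepsilon_n/\sqrt n\ge\varepsilon_1$, since $K=a+b+\mathcal O(T^{-1})$.

The leading term of $\gamma$ is at most $\sqrt3\,\gamma_0$. Hence the spectral bound in (3) always holds, even with $\sqrt3$ in place of $4$. The entrywise bound in (3) holds as printed whenever

$$\sqrt6\,(a+b)\le\sqrt8\,\max(a,b). \tag{4}$$

This includes the case $Q_v=0$ of [1, Corollary 1]. When (4) fails, the printed bound is false.

**Proposition 1.** *Let $a,b\ge0$ and $0<c<\sqrt6\,(a+b)$. There are a system with these noise levels, $p_u=1$ and $x_0=0$, and a number $\delta\in(0,1)$, such that for every sequence $r_T=o(T^{-1/2})$,*

$$\lim_{T\to\infty}\mathbb P\left(\|\Delta\Sigma^0\|_{\max}>c\sqrt{\frac{\log(6n^2/\delta)}{T\theta(0)_*}}+r_T\right)>\delta .$$

Thus $\sqrt6\,(a+b)$ is the smallest function of $a$ and $b$ that can replace $\sqrt8\max(a,b)$ in the entrywise bound. If the maximum is retained, the number $8$ must become $24$, and Corollary 1 proves that version. As in [1], one constant serves all lags; we do not optimize it for individual lags.

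## IV. Proof of Theorem 1

If $K=0$ the error vanishes. Otherwise divide $x_t,w_t,v_t$ by $\sqrt K$, so that $K=1$. Let $y\in\mathbf R^{nT}$ stack $y_1,\dots,y_T$, and let $\mu$ and $C$ be its mean and covariance.

### A. Second Moments

**Lemma 1.** *We have $C+2\mu\mu^\top\preceq I$ and $\|\mathbb E\hat\Sigma^k-\Sigma^k\|_2\le1/N$.*

*Proof.* Put $s=\|Q_w\|_2/(1-\sigma^2)\ge\|\Sigma^0\|_2$. By (1),

$$\operatorname{Cov}(x_t)=\Sigma^0-A^t(\Sigma^0-C_0)(A^\top)^t\preceq\Sigma^0 .$$

So $\operatorname{Cov}(x_t,x_{t+j})=\operatorname{Cov}(x_t)(A^\top)^j$ has norm at most $s\sigma^j$. The norm of a symmetric block matrix is at most the largest row sum of its block norms. Therefore

$$\|C\|_2\le s\,\frac{1+\sigma}{1-\sigma}+b=a+b.$$

Together with $\|\mu\|_2^2\le\|\mu_0\|_2^2/(1-\sigma^2)$, this gives the first claim. For the second,

$$N(\mathbb E\hat\Sigma^k-\Sigma^k)=\sum_{t=1}^NA^t(\mu_0\mu_0^\top+C_0-\Sigma^0)(A^\top)^{t+k},$$

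which has norm at most $(\|\mu_0\|_2^2+s)/(1-\sigma^2)\le K=1$. ∎

### B. Reduction to White Noise

**Lemma 2.** *On an enlarged probability space there is $g\sim\mathcal N(0,I_{nT})$, with $(y,g)$ independent of $p=(p_t)$, such that*

$$\mathbb E[\,gg^\top-I\mid y\,]=yy^\top-\mathbb E[yy^\top]. \tag{5}$$

*Proof.* We use the construction of Section I-A, with a random sign to absorb the mean. Take $\eta\sim\mathcal N(0,\pi/2)$ and $\xi\sim\mathcal N(0,I-C-\frac\pi2\mu\mu^\top)$, independent of each other and of $(y,p)$. Lemma 1 shows that $\xi$ exists. Set

$$g=\operatorname{sgn}(\eta)(y-\mu)+\eta\mu+\xi .$$

Given $(\eta,\xi)$, the first term is $\mathcal N(0,C)$. The three terms are thus independent Gaussian vectors, and $g\sim\mathcal N(0,I)$.

Moreover $\operatorname{sgn}(\eta)\,g=y+\zeta$, where $\zeta=(|\eta|-1)\mu+\operatorname{sgn}(\eta)\xi$ is independent of $y$. It is centered because $\mathbb E|\eta|=1$. Hence $\mathbb E[gg^\top\mid y]=yy^\top+\mathbb E[\zeta\zeta^\top]$. Subtracting the expectation of each side gives (5). ∎

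Define $\Gamma_t=\mathbb E[y_ty_{t+k}^\top]$ and $(M_t)_{ij}=q\,p_{t,i}\,p_{t+k,j}/\theta(k)_{ij}$. Every entry of $M_t$ lies in $[0,1]$ and has mean $q$. Cut $g$ into blocks $g_1,\dots,g_T\in\mathbf R^n$, and put

$$Z_t=M_t\circ\big(g_tg_{t+k}^\top-\mathbb E[g_tg_{t+k}^\top]\big)+(M_t-q)\circ\Gamma_t . \tag{6}$$

By (5), $\mathbb E[Z_t\mid y,p]=M_t\circ(y_ty_{t+k}^\top)-q\Gamma_t$. Summing over $t$ and comparing with (2) gives

$$m\,(\hat\Sigma^k-\mathbb E\hat\Sigma^k)=\mathbb E\Big[\sum_{t=1}^NZ_t\;\Big|\;y,p\Big]. \tag{7}$$

The pairs $(g_t,p_t)$ are independent, and the centered matrix $Z_t$ involves only the pairs at times $t$ and $t+k$. For $k=0$ the $Z_t$ are therefore independent. For $k\ge1$, group the indices by the parity of $\lfloor t/k\rfloor$. Within a group the sets $\{t,t+k\}$ are disjoint, so the $Z_t$ in that group are independent. Let $\nu$ be the number of groups: $\nu=1$ if $k=0$, and $\nu=2$ otherwise.

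We also have $\|\Gamma_t\|_2\le1/\nu$. Indeed, $\Gamma_t$ is a block of $R=\mathbb E[yy^\top]$, and $0\preceq R\preceq I$. For $k\ge1$ it is also a block of $R-I/2$, whose norm is at most $1/2$.

### C. A Single Summand

Fix $d$ rows and $d$ columns, and write $[B]$ for the corresponding submatrix of $B$. The dilation

$$\mathcal H(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$$

has norm and largest eigenvalue $\|B\|_2$, and its square is $\operatorname{diag}(BB^\top,B^\top B)$.

**Lemma 3.** *For $0\le\lambda<1/(8d)$,*

$$\big\|\mathbb E\,e^{\lambda\mathcal H([Z_t])}\big\|_2\le e^{\psi(\lambda)},\qquad \psi(\lambda)=\frac{3dq\lambda^2}{2\nu(1-8d\lambda)}.$$

*Proof.* Let $u,u'\in\mathbf R^d$ be the selected subvectors of $g_t$ and $g_{t+k}$. Let $h$ list the distinct coordinates of $g$ occurring in them. It is a standard Gaussian vector of dimension $r\le2d$. With $M=[M_t]$, $\Gamma=[\Gamma_t]$ and $J=\mathbb E[uu'^\top]$, write

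$$[Z_t]=Z(h)=M\circ(uu'^\top-J)+(M-q)\circ\Gamma .$$

The matrix $J$ has entries in $\{0,1\}$, with at most one $1$ in each row and column, and it vanishes if $k\ge1$. Thus $\|J\|_F$ and $\|\Gamma\|_F$ are at most $\sqrt d/\nu$. In particular $\|Z(h)\|_2\le\|Z(h)\|_F\le\|h\|_2^2+2d$.

Put $\tau=1/(1-2\lambda)$. Applying $e^x\le1+x+\frac12x^2e^{|x|}$ to eigenvalues and using $\mathbb EZ(h)=0$, we get

$$\begin{aligned}
\mathbb E\,e^{\lambda\mathcal H(Z(h))}&\preceq I+\frac{\lambda^2}2e^{2d\lambda}\,\mathbb E\big[e^{\lambda\|h\|_2^2}\,\mathcal H(Z(h))^2\big]\\
&\preceq I+\frac{\lambda^2}2\tau^{2d}\,\mathbb E\big[\mathcal H(Z(\sqrt\tau h))^2\big].
\end{aligned} \tag{8}$$

The second line holds because $e^{2\lambda}\le\tau$, and because $e^{\lambda\|h\|_2^2}$ times the $\mathcal N(0,I_r)$ density equals $\tau^{r/2}$ times the $\mathcal N(0,\tau I_r)$ density.

Only a second moment remains. We have $Z(\sqrt\tau h)=\tau X+D$, where

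$$X=M\circ(uu'^\top-J),\qquad D=(\tau-1)M\circ J+(M-q)\circ\Gamma .$$

The cross terms have mean zero, since $\mathbb E[X\mid M]=0$ and $D$ is a function of $M$. For the two squares we use $\mathbb E(M_{ij}-q)^2\le\mathbb EM_{ij}^2\le q$.

The covariance of $u_iu'_j$ and $u_lu'_j$ is $1+J_{ij}$ if $i=l$, and zero otherwise. Hence $\mathbb E[XX^\top]$ is diagonal, with entries

$$\sum_j(1+J_{ij})\,\mathbb EM_{ij}^2\le 2dq/\nu .$$

The same argument applies to $\mathbb E[X^\top X]$. For $D$, the triangle inequality in $L^2$ gives

$$\big(\mathbb E\|D\|_F^2\big)^{1/2}\le\sqrt q\,\big((\tau-1)\|J\|_F+\|\Gamma\|_F\big)\le\tau\sqrt{dq}/\nu .$$

The last expectation in (8) is therefore at most $(3\tau^2dq/\nu)I$. The lemma follows from $1+x\le e^x$ and Bernoulli's inequality, which gives $\tau^{2d+2}\le\tau^{4d}\le1/(1-8d\lambda)$. ∎

### D. Summation

The Golden–Thompson inequality [16], [17] states that $\operatorname{Tr}e^{F+G}\le\operatorname{Tr}(e^Fe^G)$ for real symmetric matrices $F,G$ of the same size. (For $d=1$ all our dilations commute, and it is a trivial equality.) With Lemma 3 it gives, for fixed $F$,

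$$\mathbb E\operatorname{Tr}e^{F+\lambda\mathcal H([Z_t])}\le e^{\psi(\lambda)}\operatorname{Tr}e^F .$$

Let $S$ be the sum of $[Z_t]$ over one group $\mathcal T$. Integrating out its independent terms one at a time yields

$$\mathbb E\,e^{\lambda\|S\|_2}\le\mathbb E\operatorname{Tr}e^{\lambda\mathcal H(S)}\le2d\,e^{|\mathcal T|\psi(\lambda)} .$$

Now set $Y=m\,\|[\hat\Sigma^k-\mathbb E\hat\Sigma^k]\|_2$. Apply Jensen's inequality to (7), followed by Cauchy–Schwarz if there are two groups. For $0\le\lambda<1/(16d)$,

$$\mathbb E\,e^{\lambda Y}\le\mathbb E\,e^{\lambda\|\sum_t[Z_t]\|_2}\le2d\,e^{N\psi(\nu\lambda)/\nu}\le2d\exp\left(\frac{3dm\lambda^2}{2(1-16d\lambda)}\right).$$

Markov's inequality with $1/\lambda=16d+\sqrt{3dm/(2L)}$ gives

$$\mathbb P\big(Y>\sqrt{6dmL}+16dL\big)\le2d\,e^{-L}.$$

By Lemma 1 the bias has norm at most $1/N\le dL/m$. Hence

$$\mathbb P\big(\|[\Delta\Sigma^k]\|_2>\varepsilon_d\big)\le2d\,e^{-L}.$$

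Use this with $d=1$ for each of the $n^2$ entries, and with $d=n$ for the whole matrix. The total failure probability is at most $(2n^2+2n)e^{-L}\le\delta$. This proves Theorem 1. ∎

## V. Example

A scalar system without memory proves Proposition 1. Take $n=1$, $k=0$, $A=0$, $x_0=0$, $Q_w=a$ and $Q_v=b$. Let $p_t$ be Bernoulli with mean $\rho$, where $\rho\in(0,1]$ is small enough that

$$\kappa=\frac{c^2}{2(3-\rho)(a+b)^2}<1 .$$

Then $\theta(0)_*=\rho$, the $y_t$ are iid $\mathcal N(0,a+b)$, and

$$\Delta\Sigma^0=\frac1T\sum_{t=1}^T\left(\frac{p_ty_t^2}{\rho}-(a+b)\right).$$

The summands are iid and centered, with variance $(3-\rho)(a+b)^2/\rho$. By the central limit theorem, the probability in Proposition 1 tends to

$$\mathbb P\Big(|G|>\sqrt{2\kappa\log(6/\delta)}\Big),\qquad G\sim\mathcal N(0,1).$$

As $\delta\to0$ this equals $\delta^{\kappa+o(1)}$, so it exceeds $\delta$ when $\delta$ is small. ∎

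For instance, take $a=b=\rho=1$ and $\delta=0.001$. The entrywise bound in (3) then fails with limiting probability about $0.003$.

## VI. Conclusion

The covariance theorem of [1] reduces, by one conditional expectation, to a bound for independent summands. The dynamics enter only through Lemma 1. The entrywise and spectral estimates are the cases $d=1$ and $d=n$ of the same inequality, which explains the factor $\sqrt n$ between them. The reduction also preserves the optimal leading constant of the entrywise bound.
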